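# Exact local conditions for the uniqueness of loopy belief propagation fixed points, for potentials of any order and prescribed biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heskes (2004) showed that loopy belief propagation has a unique fixed point when a suitable allocation matrix exists. We let the allocation depend on the messages and obtain a condition that is also necessary. For potentials of any order, and biases in any prescribed open sets, it holds if and only if the fixed point is unique on every finite cover of the factor graph. It can be tested to any fixed accuracy by linear programs of size linear in the graph. Among its explicit consequences, the factor $k-1$ that Dobrushin-type conditions charge for a potential on $k$ nodes can be replaced by $\sqrt{2-2/k}$, and by no constant below $3/e$. We also find the exact bounded-degree threshold for every set of potentials, and certify uniqueness in models that lie an unbounded factor beyond the range where parallel updates converge.

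## 1 Introduction

Loopy belief propagation applies the message updates of Pearl (1988) to factor graphs with cycles. Its fixed points are the stationary points of the Bethe free energy (Yedidia, Freeman & Weiss 2001). When there is only one, the approximate marginals do not depend on the method used to find it.

Heskes (2004) treated uniqueness as a problem of resource allocation. Each potential supplies convexity, each node consumes it, and the fixed point is unique if the supply can be distributed to meet the demand. Later criteria were based on contraction of the updates (Ihler, Fisher & Willsky 2005, Mooij & Kappen 2007) and on the graph zeta function (Watanabe & Fukumizu 2011). The spectral conditions in the last two papers are the strongest explicit ones we know of for general factor graphs. All these conditions are only sufficient. They also treat a potential on $k$ nodes pair by pair, which costs a factor $k-1$.

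These criteria are local, in that they cannot distinguish a graph from its covers. Our aim is to determine what any local criterion can achieve, for potentials of arbitrary order and for the biases actually at hand. The answer turns out to be an allocation condition again. We then use it to remove the factor $k-1$.

## 2 Outline

Section 3 writes the Bethe free energy in terms of node beliefs and shows that uniqueness is governed by its curvature near the fixed points. Section 4 introduces allocation functions, whose margin is a lower bound on this curvature for all covers at once.

Section 5 proves the converse. The best margin is approximated by a linear program. From its dual solution we build a cover, a fixed point and a direction in which the curvature is close to that margin.

Section 6 bounds the convexity that a single potential can supply. The main results, Theorems 7.1 and 7.2, follow in Section 7, together with a comparison with earlier conditions and two examples. Section 8 discusses what remains open.

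## 3 The Bethe free energy and its curvature

### 3.1 Fixed points

We consider a finite factor graph and the distribution

$$P(X)\propto\prod_\alpha\Psi_\alpha(X_\alpha)\prod_\beta e^{\theta_\beta(x_\beta)} .$$

The potential $\Psi_\alpha=e^{\psi_\alpha}$ is positive and finite, and its *order* $k_\alpha$ is the number of its nodes. Node $\beta$ takes finitely many values, at least two, and lies in $n_\beta\ge1$ potentials. We call $\theta_\beta$ its *bias*, and a pair $\alpha\beta$ with $\beta\subset\alpha$ a *link*. We write $\operatorname{osc}f=\max f-\min f$.

Biases and log-messages are taken modulo additive constants. We represent them by vectors with sum zero and measure distances in the maximum norm. A fixed point is a solution of

$$h_{\alpha\beta}=\theta_\beta+\sum_{\alpha'\supset\beta,\ \alpha'\ne\alpha}m_{\alpha'\beta},\qquad m_{\alpha\beta}(x_\beta)=\log\sum_{X_{\alpha\setminus\beta}}\Psi_\alpha(X_\alpha)\exp\sum_{\beta'\subset\alpha,\ \beta'\ne\beta}h_{\alpha\beta'}(x_{\beta'}). \tag{1}$$

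For any $h$, the second equation gives $\operatorname{osc}m_{\alpha\beta}\le\operatorname{osc}\psi_\alpha$.

### 3.2 Eliminating the potential beliefs

The following reduction is that of Welling & Teh (2001) and Watanabe & Fukumizu (2011). A *tilt* of $\Psi_\alpha$ is a distribution

$$Q_\alpha(X_\alpha)=\frac1{Z_\alpha(h)}\Psi_\alpha(X_\alpha)\exp\sum_{\beta\subset\alpha}h_{\alpha\beta}(x_\beta).$$

The tilts form a minimal exponential family. The map from $h$ to the node marginals $q=(q_\beta)_{\beta\subset\alpha}$ is therefore an analytic diffeomorphism onto the product of the open simplices (see Wainwright & Jordan 2008). Hence $Q_\alpha$, $h_{\alpha\beta}$ and, through the second equation in (1), $m_{\alpha\beta}$ are functions of $q$. They satisfy $h_{\alpha\beta}(q)+m_{\alpha\beta}(q)=\log q_\beta$.

Let $\Phi_\alpha$ be the Legendre transform of $\log Z_\alpha$. Its gradient is $h_{\alpha\beta}(q)$. The Bethe free energy, minimized over the potential beliefs, is

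$$F(q)=\sum_\alpha\Phi_\alpha(q)-\sum_\beta\big[(n_\beta-1)\langle q_\beta,\log q_\beta\rangle+\langle\theta_\beta,q_\beta\rangle\big],$$

and

$$\nabla_\beta F(q)=\log q_\beta-\theta_\beta-\sum_{\alpha\supset\beta}m_{\alpha\beta}(q). \tag{2}$$

The vanishing of (2) is the first equation in (1). Fixed points thus correspond one-to-one to stationary points of $F$, and we identify the two. Moreover, every $q$ is a fixed point for exactly one choice of biases, which depends continuously on $q$.

Let $v=(v_\beta)$ be a direction, with each $v_\beta$ summing to zero, and put $\|v_\beta\|^2=\sum_xv_\beta(x)^2/q_\beta(x)$. The second derivative of $F$ along $v$ is

$$F''(q;v)=\sum_\alpha H_\alpha(q;v)-\sum_\beta(n_\beta-1)\|v_\beta\|^2. \tag{3}$$

Here $H_\alpha$ is the Hessian form of $\Phi_\alpha$. It is an inverse covariance, so

$$H_\alpha(q;v)=\max_{f}\Big\{2\sum_{\beta\subset\alpha}\langle f_\beta,v_\beta\rangle-\operatorname{Var}_{Q_\alpha}\Big(\sum_{\beta\subset\alpha}f_\beta(x_\beta)\Big)\Big\}\ge0. \tag{4}$$

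The biases do not appear in (3).

### 3.3 From curvature to uniqueness

The degree argument in the next lemma is adapted from the index formula of Watanabe & Fukumizu (2009).

**Lemma 3.1** *A fixed point exists.*

1. *If $F''(q;v)<0$ for some fixed point $q$ and some $v$, there is a second fixed point.*
2. *If $F''$ is positive semidefinite in a neighborhood of every fixed point, the fixed point is unique.*

**Proof** Let $q^0$ consist of uniform distributions. The messages are bounded, so (2) gives

$$\langle\nabla F(q),q-q^0\rangle=\sum_\beta\langle\log q_\beta-\log q^0_\beta,\ q_\beta-q^0_\beta\rangle+O(1).$$

This tends to $+\infty$ at the boundary of the domain. Shrink the closed domain slightly towards $q^0$, to a compact convex set $D$ such that the expression is positive outside the interior of $D$. Then $F$ attains its minimum in the interior of $D$, at a fixed point. The point in statement 1 is not a minimum, which proves that statement. Furthermore, all fixed points lie in $D$, and the linear homotopy to $q-q^0$ shows that $\nabla F$ has degree one on $D$.

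In statement 2, $F$ is convex on a ball around each fixed point $q^*$. If it were not strictly convex there, it would be affine on a segment and, by analyticity, on a whole chord of the domain. This is impossible, since by (2) the derivative along a chord diverges at its ends. So $\langle\nabla F(q),q-q^*\rangle>0$ for $q\neq q^*$ in the ball. Every fixed point is therefore isolated and has index $+1$. The indices sum to one. ∎

## 4 Allocations that depend on the messages

### 4.1 Covers

A *cover* is a finite factor graph whose vertices are copies of the original nodes and potentials, such that each copy of a vertex is adjacent to exactly one copy of each of its original neighbors, and to nothing else. Copies of $\alpha$ carry $\Psi_\alpha$. A graph is a cover of itself, and fixed points lift to covers.

Let $K=(K_\beta)$ be a family of nonempty compact sets of biases. A cover has *biases in $K$* if each copy of $\beta$ has a bias in $K_\beta$, which may differ between copies. A single model corresponds to $K_\beta=\{\theta_\beta\}$. We write $K^\epsilon$ for the family of closed $\epsilon$-neighborhoods. The smallest curvature over covers is

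$$\Lambda(K)=\inf\frac{F''(q;v)}{\sum_\beta\|v_\beta\|^2}, \tag{5}$$

where the infimum runs over all covers with biases in $K$, all their fixed points $q$, and all $v\ne0$.

### 4.2 Local configurations

Let $b$ be the maximum of $\operatorname{osc}\theta+\sum_{\alpha\supset\beta}\operatorname{osc}\psi_\alpha$ over all $\beta$ and all $\theta\in K_\beta$. By (2), the beliefs at every fixed point in (5) lie in the compact convex sets $\mathcal Q_\beta=\{q_\beta:\operatorname{osc}\log q_\beta\le b\}$.

A *label* of the link $\alpha\beta$ is a triple $z=(q_\beta,m,u)$. It consists of a belief $q_\beta\in\mathcal Q_\beta$, a log-message with $\operatorname{osc}m\le\operatorname{osc}\psi_\alpha$, and a direction with $\|u\|=1$ at $q_\beta$. A *configuration* labels the links around one vertex in a way consistent with that vertex.

- At a potential $\alpha$, it is a tuple of labels $(q_\beta,\,m_{\alpha\beta}(q),\,u_\beta)_{\beta\subset\alpha}$.
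- At a node $\beta$, it is a tuple of labels $(q_\beta,m_\alpha,u)_{\alpha\supset\beta}$, with common $q_\beta$ and $u$, such that $\log q_\beta-\sum_\alpha m_\alpha\in K_\beta$.

When the biases are prescribed, many configurations occur at no fixed point. We discard them by counting.

A *catalogue* partitions the labels of each link into finitely many *cells*. The *type* of a configuration is the tuple of cells containing its labels. The catalogue also gives, for each vertex, a list of tuples of cells that includes the types of all configurations at that vertex.

A nonnegative weighting of the listed tuples is *balanced* if, for every link $\alpha\beta$ and each of its cells, the tuples at $\alpha$ that use this cell have the same total weight as the tuples at $\beta$ that use it. A tuple is *essential* if some balanced weighting gives it positive weight. A configuration is essential if its type is. In the trivial catalogue, with one cell per link, every configuration is essential.

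### 4.3 The margin

**Definition 4.1** *An allocation for $K$ with margin $\gamma$ consists of a catalogue and real functions $A_{\alpha\beta}(z)$ of the labels, with two properties.*

1. *Resources: for every essential configuration $(z_\beta)_{\beta\subset\alpha}$ at a potential $\alpha$, and all amplitudes $r_\beta\ge0$,*
$$\sum_{\beta\subset\alpha}A_{\alpha\beta}(z_\beta)\,r_\beta^2\le H_\alpha\big(q;(r_\beta u_\beta)_\beta\big). \tag{6}$$
2. *Compensation: for every essential configuration $(z_\alpha)_{\alpha\supset\beta}$ at a node $\beta$,*
$$\sum_{\alpha\supset\beta}A_{\alpha\beta}(z_\alpha)\ge n_\beta-1+\gamma. \tag{7}$$

*We write $\Gamma(K)$ for the supremum of all margins.*

Each inequality concerns a single vertex of the original graph. As Proposition 7.5 shows, the allocation matrices of Heskes (2004) are instances with the trivial catalogue, constant functions and margin zero.

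**Lemma 4.2** $\Gamma(K)\le\Lambda(K)$.

**Proof** Take a cover with biases in $K$, a fixed point $q$ and a direction $v$. Write $v_\beta=r_\beta u_\beta$ with $r_\beta\ge 0$ and $\|u_\beta\|=1$. Give each link of the cover the label $(q_\beta,m_{\alpha\beta}(q),u_\beta)$. Every vertex now carries a configuration.

The numbers of vertices of each type form a balanced weighting, because each link of the cover is counted once from either end. So all these configurations are essential. Summing (6) over the potentials and regrouping by nodes, we get from (7)

$$\sum_\alpha H_\alpha(q;v)\ge\sum_\beta(n_\beta-1+\gamma)r_\beta^2 .$$

Now apply (3). ∎

## 5 The dual formulation

Fix a common upper bound on the degrees, the orders, the numbers of values, the $\operatorname{osc}\psi_\alpha$, and the oscillations of the biases in $K$. In this section $C$ denotes constants that depend only on this bound. Let $E$ be the number of links.

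**Lemma 5.1** *For every $\epsilon\in(0,1)$ there is an allocation for $K$ with margin at least $\Lambda(K^\epsilon)-\epsilon$. It is obtained from two linear programs with at most $E\,(C/\epsilon)^C$ variables and constraints.*

Realizing balanced weights by a cover is a familiar device (Vontobel & Koetter 2005, Vontobel 2013). Here there is an additional obstacle. Duality balances only sums of squared amplitudes, whereas a direction on a cover must have the same amplitude at both ends of each link. Step 4 resolves this by spreading the amplitudes over many scales.

**Proof** Let $\eta\in(0,1)$. On $\prod_{\beta\subset\alpha}\mathcal Q_\beta$, the functions $m_{\alpha\beta}(q)$ and the matrix of $H_\alpha(q;\cdot)$ are bounded and Lipschitz with constant $C$. This holds because they are jointly smooth in $q$ and $\psi_\alpha$, which range over compact sets (modulo a constant in $\psi_\alpha$).

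*Step 1: the catalogue.* Partition the labels of each link by a grid of side $\eta$. At each vertex choose an $\eta$-net of the configurations, of size at most $(C/\eta)^C$. List a tuple of cells if, for some member of the net, each cell is within distance $\eta$ of the corresponding label. Fix one such member as the *sample* of the tuple.

All types are listed. Every label in a cell of a tuple is within $2\eta$ of the corresponding label of its sample.

Balanced weightings form a rational polyhedral cone. There is therefore an integer balanced weighting $w^0$ that is positive on exactly the essential tuples. The first linear program finds these tuples: maximize $\sum_\tau t_\tau$ subject to $0\le t_\tau\le1$ and $t_\tau\le w_\tau$, with $w$ balanced. Every vertex has an essential tuple, since a fixed point exists. A cell occurs in an essential tuple at one end of its link if and only if it does at the other end.

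*Step 2: the allocation.* The second program has a variable $A_{\alpha\beta}(\zeta)$ for each such cell $\zeta$, and it maximizes $\gamma$. It imposes (7) for each essential node tuple. For each essential potential tuple it imposes (6), with the right side evaluated at the sample, and with $r$ running through an $\eta$-net of the nonnegative Euclidean unit vectors. We include the coordinate vectors in this net.

The point $A=0$, $\gamma=1-\max_\beta n_\beta$ is feasible. The coordinate vectors force $A\le C$, so there is a finite optimum $\gamma^*$. At the optimum, (7) then gives $A\ge-C$.

By these bounds and Lipschitz continuity, $A-C\eta$ satisfies (6) for every essential configuration and every unit vector $r\ge0$. By homogeneity it does so for all $r\ge0$. Extended by zero to the remaining cells, it is an allocation with margin $\gamma^*-C\eta$. It remains to prove

$$\Lambda(K^{C\eta})\le\gamma^*+C\eta, \tag{8}$$

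since the lemma then follows on taking $\eta$ to be a small constant multiple of $\epsilon$.

*Step 3: the dual solution.* Let $y_j\ge0$ and $y'_i\ge0$ be optimal multipliers of the potential and node constraints. We turn each constraint into a *piece*, consisting of its tuple, its sample and amplitudes. A potential constraint with vector $r$ receives the amplitudes $\sqrt{y_j}\,r$. A node constraint receives the single amplitude $\sqrt{y'_i}$, used on all its links. Linear programming duality gives three facts.

- (a) The squared amplitudes of the node pieces sum to one.
- (b) For each link and cell, the squared amplitudes on that link, summed over the pieces using that cell, are the same on the potential side and the node side.
- (c) Evaluated at the samples and amplitudes of the pieces,
$$\sum_{\text{potential pieces}}H_\alpha(q;ru)-\sum_{\text{node pieces}}(n_\beta-1)r^2=\gamma^*.$$

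Facts (a) and (b) are the dual equations for the variables $\gamma$ and $A_{\alpha\beta}(\zeta)$. Fact (c) is the equality of the optimal values.

*Step 4: the cover.* Let $L$ be large. For $\ell=1,\dots,L$, create one vertex for each piece, with its amplitudes divided by $\sqrt\ell$. Add vertices with zero amplitudes, each carrying an essential tuple and its sample, until the numbers of vertices with each tuple form an integer multiple of $w^0$.

For each link and cell, the two sides now have equally many link ends. Sort both sides by amplitude and join them in that order. The result is a cover. By (a), its squared node amplitudes sum to $N=\sum_{\ell\le L}1/\ell$.

On a link of the cover, let $r$ be the amplitude at the node and $r'$ the amplitude at the potential. We claim that

$$\sum_{\text{links of the cover}}(r-r')^2\le C_0, \tag{9}$$

where $C_0$ does not depend on $L$.

Let $J$ be the number of pieces and $M$ their largest squared amplitude. Fix an original link and a cell. For $s>0$, let $G(s)$ be the number of its ends with squared amplitude above $s$ on the potential side, minus that number on the node side. Because the matching is sorted, the links in this class satisfy

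$$\sum(r-r')^2\le\sum|r^2-r'^2|=\int_0^\infty|G(s)|\,ds.$$

We have $|G|\le JL$ everywhere, and $G(s)=0$ for $s\ge M$. For $s\ge M/L$, a piece with squared amplitude $a$ contributes $\#\{\ell\le L:\ell<a/s\}$ ends, which is within one of $a/s$. The terms $a/s$ cancel by (b), so $|G(s)|\le J$ in this range. The integral is thus at most $2JM$. Summing over the finitely many links and cells proves (9).

*Step 5: the fixed point.* Give each node of the cover the belief $q_\beta$ of its sample, and the direction $v_\beta=r_\beta u_\beta$ formed from its amplitude and its sample. The two samples at the ends of a link have labels within $4\eta$ of each other.

At each potential, the actual beliefs are therefore within $4\eta$ of those of its sample. Consequently the actual message $m_{\alpha\beta}(q)$ is within $C\eta$ of the message in the sample of the adjacent node. The biases $\log q_\beta-\sum_\alpha m_{\alpha\beta}(q)$ then lie in $K^{C\eta}$. By (2), $q$ is an exact fixed point for these biases.

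At a potential of the cover, let $q'$ and $v'=r'u'$ be given by its own sample and amplitudes. In Euclidean norms,

$$|H_\alpha(q;v)-H_\alpha(q';v')|\le C\eta|v|^2+C|v-v'|\,(|v|+|v'|),$$

where $v$ is restricted to the nodes of that potential. Also $|v_\beta-v'_\beta|\le C(\eta r_\beta+|r_\beta-r'_\beta|)$.

Summing over the potentials, (b) gives $\sum(|v|^2+|v'|^2)\le CN$, and (9) gives $\sum|v-v'|^2\le C(\eta^2N+C_0)$. By (c) and the Cauchy–Schwarz inequality,

$$F''(q;v)\le\gamma^*N+C\eta N+C\sqrt{C_0N}.$$

Divide by $N=\sum_\beta\|v_\beta\|^2$ and let $L\to\infty$. Since $N\to\infty$, this proves (8). ∎

## 6 The strength of a potential

### 6.1 Constant allocations

Call constants $(A_{\alpha\beta})_{\beta\subset\alpha}$ *admissible* if

$$\operatorname{Var}_Q\Big(\sum_{\beta\subset\alpha}A_{\alpha\beta}R_\beta(x_\beta)\Big)\le\sum_{\beta\subset\alpha}A_{\alpha\beta}\operatorname{Var}_QR_\beta \tag{10}$$

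for all tilts $Q$ of $\Psi_\alpha$ and all functions $R_\beta$. Admissible constants satisfy (6) at every configuration. To see this, take $R_\beta=v_\beta/q_\beta$, whose variance is $\|v_\beta\|^2$, and substitute $f_\beta=A_{\alpha\beta}R_\beta$ in (4).

The largest admissible uniform choice is $A_{\alpha\beta}=1/\lambda(\Psi_\alpha)$, where

$$\lambda(\Psi)=\sup_{Q,f}\frac{\operatorname{Var}_Q\big(\sum_\beta f_\beta(x_\beta)\big)}{\sum_\beta\operatorname{Var}_Qf_\beta}\ \ge 1. \tag{11}$$

This quantity is known from the analysis of Markov chains. It is the spectral independence constant under arbitrary external fields (Anari, Liu & Oveis Gharan 2020), which is closely tied to fractional log-concavity (Alimohammadi, Anari, Shiragur & Vuong 2021). We apply it to one potential at a time.

### 6.2 Bounding the correlations

We first record a classical fact.

**Lemma 6.1** *Suppose all cross ratios $Q(x,y)Q(x',y')/(Q(x,y')Q(x',y))$ of a positive distribution are at most $e^\omega$. Then any $f(x)$ and $g(y)$ have correlation at most $\tanh(\omega/4)$ in absolute value.*

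**Proof** By the inequality of Hopf (1963), a stochastic kernel with such cross ratios contracts oscillations by the factor $\tanh(\omega/4)$. This applies to both conditional expectation operators. The squared maximal correlation is an eigenvalue of their composition on functions modulo constants. ∎

For potentials of any order we use the strength

$$\delta_\alpha=\min_{\phi}\ \operatorname{osc}\Big(\psi_\alpha(X_\alpha)-\sum_{\beta\subset\alpha}\phi_\beta(x_\beta)\Big). \tag{12}$$

It is unchanged when single-node terms are moved in or out of the potential, and it vanishes for potentials that factorize.

**Lemma 6.2** *For every potential,*

$$\frac1{\lambda(\Psi_\alpha)}\ \ge\ 1-\frac12\sqrt{2-\frac2{k_\alpha}}\ \delta_\alpha .$$

**Proof** Drop the index $\alpha$ and put $c=\sqrt{2-2/k}$. For $k=1$ we have $\lambda=1$. For $k=2$ the cross ratios are at most $e^{2\delta}$, so Lemma 6.1 gives $\lambda\le1+\delta/2$, which suffices. Now let $k\ge3$. We may assume $c\delta<2$, and hence $\delta<\sqrt3$.

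Any tilt can be written as $Q=wP$, where $P$ is a product distribution, $\mathbb E_Pw=1$, and $l\le w\le le^\delta$ for some $l\le1$. Put $\chi^2=\operatorname{Var}_Pw$. From $\mathbb E_P[(w-l)(le^\delta-w)]\ge0$ we get $\chi^2\le(1-l)(le^\delta-1)$. The inequality of arithmetic and geometric means, and maximization over $l$, give respectively

$$\chi\le\tfrac12\,l\,(e^\delta-1),\qquad\chi\le\sinh(\delta/2)<1<c. \tag{13}$$

Center the functions $f_\beta$ under $P$, and write

$$V=\sum_\beta\operatorname{Var}_Pf_\beta,\qquad\mu_\beta=\mathbb E_Qf_\beta,\qquad U=\sum_{\beta\ne\beta'}f_\beta f_{\beta'},$$

where sums over $\beta\neq\beta'$ run over ordered pairs. The numerator in (11) exceeds the denominator by

$$S=\sum_{\beta\ne\beta'}\operatorname{Cov}_Q(f_\beta,f_{\beta'})=\mathbb E_P[wU]-\sum_{\beta\ne\beta'}\mu_\beta\mu_{\beta'}. \tag{14}$$

Consider two subspaces of $L^2(P)$. The first is spanned by the centered single-node functions, and the second by products of two such functions on different nodes. They are orthogonal to each other and to the constants. The projections of $w$ on them have norms $\chi_1$ and $\chi_2$ with $\chi_1^2+\chi_2^2\le\chi^2$.

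By independence,

$$\mathbb E_PU^2=2\Big(V^2-\sum_\beta(\operatorname{Var}_Pf_\beta)^2\Big)\le c^2V^2 .$$

So the first term in (14) is at most $c\chi_2V$.

For the second term, let $\mu_+$ and $\mu_-$ be the sums of the positive and negative parts of the $\mu_\beta$. Then

$$\mu_++\mu_-=\mathbb E_P\Big[w\sum_\beta\operatorname{sign}(\mu_\beta)f_\beta\Big]\le\chi_1\sqrt V,$$

and so $-\sum_{\beta\ne\beta'}\mu_\beta\mu_{\beta'}\le2\mu_+\mu_-\le\chi_1^2V/2$. Together,

$$S\le\Big(c\chi_2+\tfrac12(\chi^2-\chi_2^2)\Big)V\le c\chi V .$$

The last step holds because the bracket increases in $\chi_2$ on $[0,c]$, and $\chi_2\le\chi<c$.

Since $Q\ge lP$, we have $\sum_\beta\operatorname{Var}_Qf_\beta\ge lV$. With (13) this yields $\lambda\le1+\frac c2(e^\delta-1)$. Finally,

$$e^\delta-1\le\frac{\delta}{1-\delta/2}\le\frac{\delta}{1-c\delta/2},$$

so $\lambda\le1/(1-c\delta/2)$. ∎

## 7 Conditions for uniqueness

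### 7.1 Main results

**Theorem 7.1** *Consider any finite factor graph with positive potentials.*

1. *Let $\Theta=(\Theta_\beta)$ be nonempty open sets of biases. Loopy belief propagation has a unique fixed point on every cover with biases in $\Theta$ if and only if $\Gamma(K)\ge0$ for every compact family $K\subset\Theta$.*
2. *Let $K$ be a compact family, for instance a single model. If $\Gamma(K)>0$, the fixed point is unique on the graph and on every cover with biases in $K$. If $\Gamma(K)<0$, then for every $\epsilon>0$ some cover with biases in $K^\epsilon$ has at least two fixed points.*
3. *The linear programs of Lemma 5.1 return an allocation for $K$ with a margin $\gamma\ge\Gamma(K^\epsilon)-\epsilon$. If $\gamma>0$, it certifies uniqueness. If $\gamma<-\epsilon$, some cover with biases in $K^\epsilon$ has at least two fixed points.*

**Proof** Lemmas 4.2 and 5.1 give, for $0<\epsilon<1$,

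$$\Lambda(K^\epsilon)-\epsilon\le\Gamma(K)\le\Lambda(K). \tag{15}$$

By Lemma 3.1, $\Lambda(K^\epsilon)<0$ implies that some cover with biases in $K^\epsilon$ has two fixed points.

For statement 1, first assume uniqueness and let $K\subset\Theta$ be compact. For small $\epsilon$ we have $K^\epsilon\subset\Theta$, so $\Lambda(K^\epsilon)\ge0$ and $\Gamma(K)\ge-\epsilon$. Let $\epsilon\to0$.

Conversely, assume the condition on $\Gamma$. By (15), $F''$ is positive semidefinite at every fixed point of every cover with biases in $\Theta$, because the finitely many biases involved form a compact family. By (2) and the openness of $\Theta$, all points near such a fixed point are themselves fixed points for biases in $\Theta$. As $F''$ does not involve the biases, it is positive semidefinite on a neighborhood. Lemma 3.1 gives uniqueness.

For statement 2, $\Gamma(K)>0$ makes $F''$ positive definite at every fixed point, and hence near it, so Lemma 3.1 applies. If $\Gamma(K)<0$, then (15) gives $\Lambda(K^\epsilon)<0$ for all small $\epsilon$.

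Statement 3 follows from $\gamma\ge\Lambda(K^\epsilon)-\epsilon$, Lemma 4.2 applied to $K^\epsilon$, and statement 2. ∎

Constant allocations already give explicit conditions.

**Theorem 7.2** *Suppose there are admissible constants with $\sum_{\alpha\supset\beta}A_{\alpha\beta}\ge n_\beta-1$ for all $\beta$. Then the fixed point is unique, for all biases and on all covers. In particular this holds, whatever the orders and the numbers of values, if*

$$\sum_{\alpha\supset\beta}\sqrt{2-\frac2{k_\alpha}}\ \delta_\alpha\le2\qquad\text{for all }\beta, \tag{16}$$

*and therefore if $\sum_{\alpha\supset\beta}\delta_\alpha\le\sqrt2$ for all $\beta$.*

**Proof** With the trivial catalogue, the constants form an allocation with margin zero for every $K$. Apply Theorem 7.1 with unrestricted biases. For (16), take $A_{\alpha\beta}=1/\lambda(\Psi_\alpha)$ and use Lemma 6.2. ∎

### 7.2 Sharpness

**Corollary 7.3** *Let $\mathcal L$ be any set of positive potentials and let $\Delta\ge2$. The fixed point is unique for all biases, on all factor graphs with potentials from $\mathcal L$ and degrees $n_\beta\le\Delta$, if and only if*

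$$\lambda(\Psi)\le\frac\Delta{\Delta-1}\qquad\text{for all }\Psi\in\mathcal L .$$

**Proof** If the bound holds, then $\sum_{\alpha\supset\beta}1/\lambda(\Psi_\alpha)\ge n_\beta(1-1/\Delta)\ge n_\beta-1$, and Theorem 7.2 applies.

Otherwise, for some tilt $Q$ of some $\Psi\in\mathcal L$, the maximum over $f$ in (11) is a number $\lambda_Q>\Delta/(\Delta-1)$. Let $q$ be the marginals of $Q$. The forms $H(q;v)$ and $\sum_\beta\|v_\beta\|^2$ are the inverses of the numerator and the denominator in (11). Their smallest ratio is therefore $1/\lambda_Q$.

Place $\Delta$ copies of $\Psi$ on one set of nodes, and choose the biases that make $q$ a fixed point. In the minimizing direction,

$$F''(q;v)=\big(\Delta/\lambda_Q-\Delta+1\big)\sum_\beta\|v_\beta\|^2<0 .$$

Lemma 3.1 gives a second fixed point. Both fixed points lift to covers of arbitrarily large girth, so excluding repeated potentials would not change the statement. ∎

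**Proposition 7.4** *The factor $\sqrt{2-2/k_\alpha}$ in (16) cannot be replaced by a constant $c<3/e\approx1.10$.*

**Proof** We may assume $c>0$. Under $P$, let $x_1,\dots,x_k\in\{0,1\}$ be independent with mean $1/k$. Put $f_\beta=x_\beta-1/k$ and $Y=\sum_\beta x_\beta$. Then

$$U=\sum_{\beta\neq\beta'}f_\beta f_{\beta'}=(Y-1)^2-Y+\frac{2Y-1}k .$$

As $k\to\infty$, $Y$ tends to a Poisson variable with mean one, and $U\to-1$ on the event $Y\in\{1,2\}$. Since $\mathbb E_PU=0$, the positive part $U_+$ satisfies $\liminf\mathbb E_PU_+\ge3/(2e)$. Fix $k$ and $c'>c$ with $\mathbb E_PU_+>c'/2$.

Take $\psi=\delta\,\mathbf 1[U>0]$, whose strength is at most $\delta$, and the tilt $Q\propto e^\psi P$. In (14) we have $S=\delta\,\mathbb E_PU_++O(\delta^2)$, while $\sum_\beta\operatorname{Var}_Qf_\beta=1-1/k+O(\delta)$. Hence $\lambda\ge1+c'\delta/2$ for small $\delta$.

With $\delta=2/(c\Delta)$, the modified condition holds on every graph of degree at most $\Delta$ built from this potential. Yet $\lambda>\Delta/(\Delta-1)$ for large $\Delta$, so Corollary 7.3 gives such a graph with two fixed points. ∎

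The same Poisson calculation underlies a sharp constant of Roos (2001). For pairwise potentials the factor in (16) equals one. Potentials of high order are thus strictly worse than pairwise ones, but only by a bounded factor.

### 7.3 Comparison with other work

Dobrushin's condition, in the form going back to Simon (1979), reads $\sum_{\alpha\supset\beta}(k_\alpha-1)\delta_\alpha<2$. Tatikonda & Jordan (2002) applied it to the computation trees of pairwise models. The coefficient in (16) is the same at order two and smaller at every higher order.

We next state the three conditions closest to ours.

Heskes (2004, Theorem 8.1) asks for constants $A_{\alpha\beta}\ge0$ with $\sum_{\alpha\supset\beta}A_{\alpha\beta}\ge n_\beta-1$ and

$$A_{\alpha\beta}+\sigma_\alpha\sum_{\beta'\subset\alpha,\ \beta'\ne\beta}A_{\alpha\beta'}\le1. \tag{17}$$

Here $\sigma_\alpha=1-e^{-\omega_\alpha}$, with

$$\omega_\alpha=\max_{X,\hat X}\Big[\psi_\alpha(X)+(k_\alpha-1)\psi_\alpha(\hat X)-\sum_{\beta\subset\alpha}\psi_\alpha(\hat X_{\setminus\beta},x_\beta)\Big].$$

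The two spectral conditions ask that the linear map

$$g\mapsto\Big(\sum_{\beta'\subset\alpha,\ \beta'\ne\beta}W^\alpha_{\beta\beta'}\sum_{\alpha'\supset\beta',\ \alpha'\ne\alpha}g_{\alpha'\beta'}\Big)_{\alpha\beta} \tag{18}$$

have spectral radius below one. Watanabe & Fukumizu (2011) take for $W^\alpha_{\beta\beta'}$ the supremum, over tilts, of the maximal correlation between $x_\beta$ and $x_{\beta'}$. Mooij & Kappen (2007) use instead

$$N^\alpha_{\beta\beta'}=\max\ \tanh\Big(\frac14\log\frac{\Psi_\alpha(x,y,\xi)\,\Psi_\alpha(x',y',\xi')}{\Psi_\alpha(x',y,\xi)\,\Psi_\alpha(x,y',\xi')}\Big),$$

where $x\ne x'$ are values of $\beta$, $y\ne y'$ are values of $\beta'$, and $\xi,\xi'$ are values of the remaining nodes.

**Proposition 7.5** *Each of these three conditions implies the first hypothesis of Theorem 7.2.*

**Proof** Suppose (18) has spectral radius below one for the weights $W$. The Neumann series gives a nonnegative solution of

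$$a_{\alpha\beta}=1+\sum_{\alpha'\ne\alpha}g_{\alpha'\beta},\qquad g_{\alpha\beta}=\sum_{\beta'\ne\beta}W^\alpha_{\beta\beta'}a_{\alpha\beta'}.$$

Put $A_{\alpha\beta}=a_{\alpha\beta}/(a_{\alpha\beta}+g_{\alpha\beta})$. The denominator equals $1+\sum_{\alpha'\supset\beta}g_{\alpha'\beta}$, so $\sum_{\alpha\supset\beta}(1-A_{\alpha\beta})<1$.

Let $s_\beta$ be the standard deviation of $f_\beta$ under a tilt. The weights $W^\alpha$ are symmetric, and $2s_\beta s_{\beta'}\le s_\beta^2a_{\alpha\beta'}/a_{\alpha\beta}+s_{\beta'}^2a_{\alpha\beta}/a_{\alpha\beta'}$. Therefore

$$\operatorname{Var}\sum_\beta f_\beta\le\sum_\beta s_\beta^2+\sum_{\beta\ne\beta'}W^\alpha_{\beta\beta'}s_\beta s_{\beta'}\le\sum_\beta\frac{s_\beta^2}{A_{\alpha\beta}}.$$

With $f_\beta=A_{\alpha\beta}R_\beta$ this is (10).

A cross ratio of a pair marginal of a tilt is a quotient of two sums over $(\xi,\xi')$. Comparing them term by term and using Lemma 6.1 gives $W\le N$. The condition of Mooij and Kappen thus implies the one just treated.

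Finally, Lemma 7.1 of Heskes (2004) states that every tilt satisfies $Q(x_\beta,x_{\beta'})\le e^{\omega_\alpha}Q(x_\beta)Q(x_{\beta'})$. Let the fields on $\beta$ and $\beta'$ concentrate on values different from $x_\beta$ and $x_{\beta'}$. In the limit, this inequality bounds the cross ratios of the pair marginal by $e^{\omega_\alpha}$. Hence $W^\alpha_{\beta\beta'}\le\tanh(\omega_\alpha/4)\le\sigma_\alpha$. The left side of (10) is then at most

$$\sum_\beta A_{\alpha\beta}\Big(A_{\alpha\beta}+\sigma_\alpha\sum_{\beta'\ne\beta}A_{\alpha\beta'}\Big)\operatorname{Var}R_\beta,$$

and (17) gives (10). ∎

More generally, consider any uniqueness criterion that remains satisfied on covers after sufficiently small changes of the biases. By Theorem 7.1, it implies our condition for a neighborhood $\Theta$ of the given biases. This includes the refinement by Mooij & Kappen (2007) that uses local evidence in binary pairwise models. It also includes Gibbs uniqueness on computation trees (Tatikonda & Jordan 2002) whenever that property is stable in this sense.

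Two further results are close in spirit. Ruozzi & Tatikonda (2013) showed that a symmetric matrix with positive diagonal is positive definite on all covers exactly when it is scaled diagonally dominant. There the Hessian is one fixed matrix, whereas ours depends on a fixed point that varies with the cover. Leisenberger, Knoll & Pernkopf (2024) split the Hessian of binary pairwise models over the edges and obtained sufficient conditions for convexity.

### 7.4 Illustration

A soft clause on $k\ge2$ binary nodes is the potential

$$\Psi(X)=1-t\,\mathbf 1[x_1=\dots=x_k=1],\qquad t=1-e^{-\omega}\in(0,1),$$

possibly with the two values of some nodes interchanged.

Let $p_\beta$ be the weight of the value 1 in the normalized incoming message, and put $s=t\prod_\beta p_\beta$. In this section $q_\beta$ stands for $q_\beta(1)$. Direct calculation gives

$$q_\beta=\frac{p_\beta-s}{1-s},\qquad\operatorname{Cov}(x_\beta,x_{\beta'})=-s(1-q_\beta)(1-q_{\beta'}).$$

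The correlation matrix is therefore

$$I+\operatorname{diag}(y)-\sqrt y\,\sqrt y^{\,\top},\qquad y_\beta=\frac{s(1-p_\beta)}{p_\beta-s}. \tag{19}$$

The rank-one term only lowers the variance in (11). Bounds that take absolute values pair by pair count it as an increase.

**Proposition 7.6** *For all $k\ge2$ and $\Delta\ge2$, every model of such clauses with degrees at most $\Delta$ and arbitrary biases has a unique fixed point if and only if $(\Delta-1)\tanh(\omega/4)\le1$.*

**Proof** By Corollary 7.3 it suffices to show that $\lambda=1+\tanh(\omega/4)$.

Given a unit vector $a$, split the nodes into two groups according to whether $a_\beta\ge0$. Let $Y_\pm$ be the sums of the $y_\beta$, and $P_\pm$ the products of the $p_\beta$, over the two groups. Dropping the pairs within a group and applying Cauchy–Schwarz, the quadratic form (19) at $a$ is at most $1+\sqrt{Y_+Y_-}$. We may assume that both groups are nonempty.

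We have $y_\beta=g(-\log p_\beta)$ with $g(x)=s(e^x-1)/(1-se^x)$. This function is convex on $[0,-\log s)$ and vanishes at zero, so it is superadditive. Hence $Y_\pm\le g(-\log P_\pm)$. By (19), $\sqrt{Y_+Y_-}$ is then at most the absolute correlation in a two-node clause with incoming weights $P_\pm$. Lemma 6.1 bounds this by $\tanh(\omega/4)$.

The bound is approached with $p_1=p_2=1/(1+e^{-\omega/2})$ and all other $p_\beta\to1$. ∎

Heskes's strength of the clause equals $\omega$, and both $W$ and $N$ equal $\tanh(\omega/4)$. On $\Delta$-regular graphs the conditions compare as follows. The last two columns give the limiting value of $\omega$ for $\Delta=4$.

| Source | Condition | $k=3$ | $k=10$ |
|---|---|---|---|
| Heskes | $(k-1)(\Delta-1)(1-e^{-\omega})\le1$ | 0.18 | 0.04 |
| Both spectral conditions | $(k-1)(\Delta-1)\tanh(\omega/4)<1$ | 0.67 | 0.15 |
| Proposition 7.6 | $(\Delta-1)\tanh(\omega/4)\le1$ | 1.39 | 1.39 |

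Our second example has prescribed biases and uses a nonconstant allocation. All clauses penalize the all-ones assignment and all biases are zero, which gives a soft version of hypergraph independent sets. The breakdown of correlation decay on trees for the hard model was studied by Bezáková, Galanis, Goldberg, Guo & Štefankovič (2019). Jenssen, Perkins, Potukuchi & Simkin (2026a, 2026b) analyze a large-degree, low-density form of its fixed-point equations, by contraction and through the Bethe free energy.

**Proposition 7.7** *Consider this model with clauses of order $k$ and degrees at most $\Delta$.*

1. *If $t\Delta<2^{k-1}$, the fixed point is unique on every graph.*
2. *If $t(\Delta-1)\ge2^{k+1}$, some graph has more than one fixed point.*
3. *If $t(\Delta-1)>e^22^k/(k-1)$, the undamped parallel updates have an orbit of period two on every $\Delta$-regular graph.*

**Proof** For a label, put $\nu=e^{m(1)-m(0)}$ and define $p$ by $p/(1-p)=q/((1-q)\nu)$. In a configuration at a potential, $p$ is the incoming weight and $\nu_\beta=1-s/p_\beta$. Take

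$$A(z)=1-(1-q)(1-\nu).$$

At a potential this equals $1/(1+y_\beta)$. The matrix (19) is at most $\operatorname{diag}(1+y)$, so its inverse is at least $\operatorname{diag}(A)$. This is (6).

Partition the labels according to which of the three inequalities

$$\nu\le1,\qquad p\le\tfrac12,\qquad1-\nu\le t2^{1-k}$$

hold, and list exactly the types of configurations. The first inequality holds on all links of every potential configuration. By balance, it holds on all links of every essential node configuration.

At a node with zero bias, $p/(1-p)$ is the product of the $\nu$ on the other links. The second inequality therefore holds in essential node configurations and, by balance, in essential potential configurations. There $1-\nu_\beta=t\prod_{\beta'\ne\beta}p_{\beta'}$, which gives the third inequality. Balance carries it back to the nodes. Thus (7) holds with margin $1-t\Delta2^{1-k}$, and Theorem 7.1 proves statement 1.

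For the other statements consider the map

$$T(x)=(\Delta-1)\log(1-\tau p^j),\qquad p=\frac1{1+e^{-x}},$$

with $0<\tau<1$ and $j\ge1$. It is bounded and decreasing, with a single fixed point $-\xi<0$. From $w\le-\log(1-w)\le w/(1-w)$, at this point

$$\xi\ge(\Delta-1)\tau p^j,\qquad|T'|\ge j(1-p)\xi. \tag{20}$$

If $|T'|>1$ there, the bounded increasing map $T\circ T$ has a further fixed point, so $T$ has an orbit of period two.

For statement 2, take $\Delta$ clauses that share two nodes, with all other nodes of degree one. The log-odds of the messages leaving the two shared nodes are mapped to each other by $T$, with $j=1$ and $\tau=t2^{2-k}$. Then (20) gives $\log((1-p)/p)=\xi\ge8p$, which forces $p<1/5$. So $|T'|>\frac45\log4>1$. The two points of a period-two orbit can be assigned to the shared nodes in either order, which gives two fixed points.

For statement 3, parallel updates with equal messages on all links follow $T$ with $j=k-1$ and $\tau=t$. If $\xi\le2/(k-1)$, then $p\ge e^{-\xi}/2$ gives $p^{k-1}\ge e^{-2}2^{1-k}$, and (20) contradicts the hypothesis. Hence $\xi>2/(k-1)$. Since $p<1/2$, it follows that $|T'|>1$. ∎

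The allocation locates the uniqueness threshold to within a factor of about four, for every $k$. For large $k$ it reaches degrees about $(k-1)/(2e^2)$ times those at which parallel updates already oscillate. No condition that guarantees their convergence from all initial messages can cover this range. That includes every contraction bound for the parallel updates, as well as Gibbs uniqueness on the computation tree.

## 8 Discussion

Once the allocation may depend on the belief, message and direction on a link, resource allocation captures exactly the uniqueness that persists on covers and under small changes of the biases. The explicit gains come from bounding the variance of a sum over a whole potential, instead of its covariances one pair at a time.

The results have the following limits.

- Necessity refers to covers. A particular graph can have a unique fixed point for global reasons, as in the frustrated signed graphs of Watanabe (2011). Such results are not implied by ours.
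- For a single model with $\Gamma(K)=0$, statement 2 of Theorem 7.1 gives no verdict. Statement 1 includes this boundary case, but needs the condition on a neighborhood of the biases.
- The linear programs have size linear in the graph, but the exponent of $1/\epsilon$ grows with the degrees, the orders and the numbers of values. For large potentials, closed-form allocations are the practical route.
- We have not determined the best order-independent factor in (16). It lies between $3/e$ and $\sqrt2$.

Finally, Proposition 7.7 shows that an allocation with positive margin does not make the undamped parallel updates converge. Any method that converges to a stationary point of the Bethe free energy does find the unique fixed point. Whether sufficient damping always achieves this under a positive margin is a question we leave open.
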